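\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\fx}{fx}
\DeclareMathOperator{\cy}{cy}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mv}{mv}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{Degraded Broadcast Channels with RMSI, Transmitter CSI and a General Eavesdropper: A Non-Computable Secrecy Sum Capacity and a Classification of the Corner Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the two-receiver degraded broadcast channel with an external eavesdropper, non-causal channel state information (CSI) at the transmitter, and receiver message side information (RMSI). All alphabets are finite and all probabilities are rational. The eavesdropper is not required to be degraded with respect to the weak receiver. For complementary RMSI, we show that there is one fixed channel whose secrecy sum capacity is a non-computable real number. We then determine which numbers occur as the corner rate, meaning the largest rate of the weak receiver among the pairs of maximal sum rate. They are exactly the non-negative upper limits of computable sequences of rationals, and each of them occurs on a channel with rational sum capacity. In particular, there is a fixed channel whose corner rate is not the limit of any computable sequence, and on which the achievability of a rational rate pair cannot be decided even with an oracle for the halting problem. The same results hold for non-complementary RMSI, with $R_1+2R_2$ in place of the sum rate. They follow from inner and outer bounds that express the sum capacity of a family of binary linear channels exactly through fixed points of permutations.
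\end{abstract}

\section{Introduction}

The broadcast channel (BC) of Cover \cite{cover} describes one sender serving several receivers. When one receiver is a degraded version of the other, its capacity region has a single-letter formula \cite{bergmans,gallager}. Much later work asks which additions to the model preserve such a formula.

One addition is a random state that the transmitter knows in advance. Gel'fand and Pinsker \cite{gp} solved the point-to-point problem with such channel state information (CSI), and Steinberg \cite{steinberg} gave bounds for the degraded BC. A second addition is an eavesdropper \cite{wyner,ck}. For one receiver with both a state and an eavesdropper, achievable rates were found by Chen and Vinck \cite{cv} and by Goldfeld, Cuff and Permuter \cite{gcp}.

A third addition is receiver message side information (RMSI), which arises in the broadcast phase of two-way relaying. It has been studied alone \cite{ks}, with secrecy \cite{wsb}, and with CSI \cite{os,aoj}. Pakravan, Ahmadzadeh and Hodtani \cite{pah} combine all three additions. They ask for a complete description of the secrecy capacity region, under complementary and under non-complementary RMSI, and propose single-letter inner and outer bounds.

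Computability limits what such a description can be. Undecidability is known for channels with memory \cite{epg,bsp} and for network coding \cite{li}. The closest results to ours are the recent uncomputability theorems for quantum capacity \cite{quantum} and for Gaussian networks \cite{gauss}. Note that the absence of one algorithm for all channels still allows each individual channel to have a formula of its own. Note also that a capacity, computable or not, is normally the limit of computable multi-letter expressions.

This paper asks which real numbers appear in the secrecy capacity region of an individual channel in the models of \cite{pah}. The channels are finite and memoryless, with rational probabilities. Let $L=R_1+R_2$ under complementary RMSI and $L=R_1+2R_2$ under non-complementary RMSI. Let $C^\star$ be the maximum of $L$, and let $R^\star$ be the largest $R_2$ among its maximizers. Our contributions are the following.

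\begin{itemize}
\item For a family of binary linear channels, we prove inner and outer bounds that determine $C^\star$ exactly. Its value is a supremum, over tuples of permutations, of a prescribed combination of fixed-point frequencies (Theorems 1 and 2).

\item For every computably enumerable set, there is a channel for which $C^\star$ has the Turing degree of that set (Theorem 3). Hence there is one channel on which no computable outer bound is tight.

\item The possible values of $R^\star$ are exactly the non-negative numbers $\limsup_i q_i$, where $(q_i)$ is a computable sequence of rationals (Theorem 4). For some channel, $R^\star$ is therefore not the limit of any computable sequence of multi-letter expressions.
\end{itemize}

In our channels, the weak receiver and the eavesdropper are both physically degraded versions of the strong receiver. We impose no order between the weak receiver and the eavesdropper. We make no claim about the subclass in which the eavesdropper is the last link of a degraded chain, or about Gaussian channels.

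The main step is a converse with no additive error term. It shows that every code loses rate in proportion to its distance from a code that permutes the state sequence. This step uses the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt} and the linearity test of \cite{blr,bchks}. The source of undecidability is the theorem on permutation tests of Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv}, which \cite{quantum} also uses. Writing the digits of a real number on geometrically thinning levels of a tiling goes back to Hochman and Meyerovitch \cite{hm}, whose classification of entropies is the model for Theorem 4. Placing one test for each prefix on such levels is done with matrices in \cite{gauss}.

Section II gives the models and the channel family. Section III proves the inner and outer bounds. Section IV applies them to obtain Theorems 3 and 4, and Section V concludes.

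\section{Channel Models and Definitions}

\subsection{Channel Models}

A \emph{channel} consists of finite alphabets, a state law $p(s)$ and a transition law $p(y_1,y_2,z|x,s)$. All probabilities are rational, and $(X,S)-Y_1-Y_2$ is a Markov chain. The channel is memoryless, and the states are i.i.d.\ and known non-causally to the transmitter. Receiver $j$ wants the message $M_j$. The eavesdropper observes $Z$ and knows neither message.

\textbf{Model 1: Complementary RMSI.} Receiver 1 knows $M_2$, and receiver 2 knows $M_1$.

\textbf{Model 2: Non-Complementary RMSI.} Receiver 2 knows $M_1$, and receiver 1 has no side information.

\subsection{Definitions}

\textbf{Definition 1:} A code of length $n$ has independent uniform messages $M=(M_1,M_2)$, independent of $S^n$. Its encoder maps $(M,S^n)$ to $X^n$ and may be stochastic. A pair $(R_1,R_2)$ is \emph{achievable} if there are codes with rates tending to $(R_1,R_2)$, error probability tending to zero, and $I(M;Z^n)=o(n)$. The achievable pairs form the secrecy capacity region, which is compact and convex.

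\textbf{Definition 2:} Put $L=R_1+R_2$ in Model 1 and $L=R_1+2R_2$ in Model 2. The maximum of $L$ over the region is $C^\star$. The \emph{corner rate} $R^\star$ is the largest $R_2$ among achievable pairs with $L=C^\star$.

\textbf{Definition 3:} A real number is a \emph{$\Pi_2$ number} if it is the upper limit of a computable sequence of rationals.

We use three facts from \cite{zw}. The $\Pi_2$ numbers are the infima of rational sequences computable with a halting oracle. A number is computable with that oracle if and only if it is the limit of a computable rational sequence. Some $\Pi_2$ numbers are not such limits.

\textbf{Definition 4:} Let $\Sigma$ be a finite set of generators. An \emph{action} $\rho$ assigns to each generator a permutation of one non-empty finite set. For a word $w$ in the generators and their inverses, $xw$ is the image of the point $x$, with letters applied from left to right. The fraction of points with $xw=x$ is $\fix(w)$. A \emph{functional} is an expression
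\[
f(\rho)=c_0+\sum_{w\in\mathcal W}c_w\fix(w),
\]
with finitely many non-empty words and rational coefficients. Given a list $z_1,\dots,z_k$ of generators, possibly with repetitions, put $\fx(\rho)=\sum_i\fix(z_i)$. Let $\cy(\rho)$ be the total number of cycles of $z_1,\dots,z_k$, divided by the number of points.

Logarithms are binary. We use Shearer's inequality in two forms \cite{mt}. Let $R$ be a random set of indices, independent of $(F,G)$ and known in the entropies below. If each index lies in $R$ with probability $p$, then
\begin{equation}\label{shearer}
H(F_R,G)\ge pH(F,G)+(1-p)H(G).
\end{equation}
If each index lies in $R$ with probability at most $p$, and $Q$ is a product law, then
\begin{equation}\label{shearer2}
\E\,D(P_R\|Q_R)\le p\,D(P\|Q).
\end{equation}

\subsection{A Family of Linear Channels}

Fix a functional $f$, a list $z_1,\dots,z_k$ with $k\ge0$, and a rational $q\in(0,1)$. Put $h=2+k+\sum_w|w|$. Assign distinct coordinates from $\{2,\dots,h\}$ to the letter occurrences in $\mathcal W$ and to the indices $1,\dots,k$.

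The state is a uniform pair $(A,S')$. Here $A$ is a $\Sigma\times m$ array with entries in $\F^h$, and $S'\in\F^k$. The input is $(B,X',X_0)$, where $B$ has the shape of $A$, $X'\in\F^k$ and $X_0\in\F$. An entry of $A$ or $B$ is a \emph{port}. The $m$ ports of one array that belong to a generator $g$ form a \emph{group}. The two group sums for $g$ are $\bar A(g),\bar B(g)\in\F^h$.

A \emph{probe} is a linear function of the state and input that is revealed when a random switch is on. Switches are independent of the state and input. They are also mutually independent unless stated otherwise.

\begin{enumerate}
\item \emph{Port probes $E_0$.} List the non-zero linear forms on $\F^h$ as $\lambda_1,\dots,\lambda_d$, starting with the $h$ coordinates. Put $p_1=1/(2m)$ and $p_{l+1}=p_l^2/32$, so that $\sum_lp_l\le1/m$. Let $F$ be a random set containing each $\lambda_l$ independently with probability $p_l$. In each group, at most one port is probed. For each non-empty set $F_0$, a given port reveals exactly the forms in $F_0$ with probability $\Pr\{F=F_0\}$.

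\item \emph{Group probes $E_1$.} The first coordinate of $\bar A(g)$ is revealed with probability $\gamma_g$, and so is that of $\bar B(g)$. The $\gamma_g$ are distinct rationals in $[\gamma,2\gamma]$.

\item \emph{Word probes $E_2$.} Let $w\in\mathcal W$ have length $l$. If its $i$th letter is $g$, let $a_i$ and $b_i$ be the coordinates of $\bar A(g)$ and $\bar B(g)$ assigned to this occurrence. If the letter is $g^{-1}$, exchange the two. Each sum $b_i+a_{i+1}$ with $i<l$ is revealed with probability $\eta$. Each of $a_1$ and $b_l$ is revealed with probability $\eta$, and the probability that both are revealed is $\eta^2+\kappa c_w\eta^{1-l}$.

\item \emph{Exchange probes.} For $i\le k$, let $U_i=X'_i+S'_i$, and let $T_i$ be the coordinate of $\bar A(z_i)+\bar B(z_i)$ assigned to $i$. The output $O_1$ shows $X'_i$, $U_i$, $U_i+T_i$ or nothing, with probabilities $\frac12,\frac18,\frac18,\frac14$. The output $O_2$ equals $O_1$ in the second and third cases, and shows nothing otherwise.

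\item \emph{A clean bit.} The output $O_0$ shows $X_0$ with probability $r_0$.
\end{enumerate}
With $E=(E_0,E_1,E_2)$, the channel outputs are
\[
Y_1=(\text{switches},A,B,O_0,O_1),\qquad Y_2=(\text{switches},E,O_0,O_2),\qquad Z=B.
\]
Both $Y_2$ and $Z$ are functions of $Y_1$. All entropies below are conditioned on the switches.

Let $F'$ be an independent copy of $F$, and let $\nu=\E[\rk F+\rk F'-\rk(F\cup F')]$. Then $0\le\nu\le h/m^2$. Put
\[
r=|\Sigma|m\nu+\sum_g\gamma_g^2+\sum_w\eta^{|w|+1}-\kappa c_0,\qquad r_0=q-r,\qquad C_0=h|\Sigma|m+\frac k2+r_0+q.
\]
The constants are positive rationals, chosen in the order $m,\gamma,(\gamma_g),\eta,\kappa$ so that
\begin{equation}\label{const}
m\ge8,\quad 32m^{2-m}\le\gamma\le\min\Big\{\frac1{128},\frac1{8K}\Big\},\quad 2h\eta\le c,\quad \kappa|c_w|\le\eta^{|w|+1},\quad 0\le r_0\le1.
\end{equation}
Here $K$ is the constant of Lemma 2, which is polynomial in $m$ for fixed $h$. The constant $c\in(0,1)$ is defined in the proof of Lemma 1 and does not depend on $\eta$ or $\kappa$. So the conditions can be met with a large integer $m$ and small $\gamma,\eta,\kappa$.

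For a block of $n$ channel uses, the symbols $A,B,E,\dots$ denote whole sequences. Each array then has $N=n|\Sigma|m$ ports.

\textbf{Definition 5:} A \emph{wiring} $\pi$ is a bijection from the $N$ ports of $A$ to the $N$ ports of $B$. A matched pair of ports is a \emph{wire}. A group is \emph{aligned} if all its wires lead to one group with the same generator. A wiring is aligned if every group is. It then defines an action on the $n$ time instants: $xg$ is the time of the $B$-group wired to the $A$-group of $g$ at time $x$. We write $H_\pi$ for entropy when $A$ is uniform and $B-\pi A$ is constant. We write $H_*$ for entropy when $A$ and $B$ are independent and uniform.

\section{Main Results}

This section gives an inner and an outer bound for the channels of Section II-C. Both bounds apply to both models.

\textbf{Theorem 1.} For every action $\rho$ and every $\theta\in[0,\fx(\rho)]$, the rate pair with
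\[
L=C_0+\kappa f(\rho),\qquad R_2=q+\kappa f(\rho)+\theta/4
\]
is achievable, with $I(M;Z^n)=0$.

\textbf{Proof.} Let $\rho$ act on $n$ points, and take an aligned wiring $\pi$ that defines it.

\textbf{Encoding of One Block:} For a block symbol $V=(V_B,V',V_0)$, send $B=\pi A+V_B$ and $X_0=V_0$. At time $x$, send $X'_i=V'_i+S'_i$ if $xz_i=x$, and $X'_i=V'_i$ otherwise. This turns $n$ channel uses into one use of a BC with input $V$ and no state.

\textbf{Equivocation Computation:} For every value of $V$, the output $Z^n=\pi A+V_B$ is uniform. Hence any code built from these blocks has zero leakage.

\textbf{Information in One Block:} Let $V$ be uniform. Then the state and the input are independent and uniform, so $I(V;E)=H_*(E)-H_\pi(E)$. We evaluate this difference by the chain rule.

Under $H_\pi$, each wire reveals a set of forms distributed as $F\cup F'$. So $E_0$ contributes $N\nu$. At most two wires of an aligned pair of groups are probed, so its group sum stays uniform given $E_0$. Its two group probes reveal the same bit. So $E_1$ contributes $n\sum_g\gamma_g^2$.

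Given $(E_0,E_1)$, coordinates $2,\dots,h$ of the sums $\bar A$ are independent uniform bits. For a word $w$ of length $l$, these bits form $n$ paths of $l$ bits each. The path that starts at $x$ ends at $xw$. Its $l+1$ probes have one linear dependency if all are on, and none otherwise. All are on with probability $\eta^{l+1}+\kappa c_w1\{xw=x\}$. Therefore
\begin{equation}\label{ideal}
H_*(E)-H_\pi(E)=n\,(r+\kappa f(\rho)).
\end{equation}

Now consider the $i$th exchange probe at time $x$. If $xz_i=x$, then $U_i$ and $T_i$ are functions of $V$, while $X'_i$ is masked by a fresh state bit. Each receiver then gains $1/4$ bit. Otherwise $X'_i$ is a function of $V$ and $U_i$ is masked. Then receiver 1 gains $1/2$ bit and receiver 2 gains nothing. With $I_j=I(V;Y_j^n)/n$, we obtain
\[
I_1=h|\Sigma|m+r_0+k/2-\fx(\rho)/4,\qquad I_2=q+\kappa f(\rho)+\fx(\rho)/4.
\]

\textbf{Codebook and Decoding:} As in \cite{ks}, draw one random sequence of block symbols for each message pair. A receiver searches only among the codewords consistent with its side information. This achieves $(I_1,I_2)$ in Model 1 and $(I_1-I_2,I_2)$ in Model 2, which is the case $\theta=\fx(\rho)$. Sending $X'=V'$ at all times gives $\theta=0$, and time sharing gives the remaining values. \qed

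\textbf{Theorem 2.} For every $\mu\ge\max\{2,1/(4c)\}$, every achievable pair satisfies
\begin{equation}\label{outer}
\mu L+R_2\le\mu C_0+q+\sup_\rho\big[(\mu+1)\kappa f(\rho)+\cy(\rho)/4\big].
\end{equation}

\textbf{Remark 1:} Divide \eqref{outer} by $\mu$ and let $\mu\to\infty$. Together with Theorem 1, this gives
\begin{equation}\label{exact}
C^\star=C_0+\kappa\sup_\rho f(\rho).
\end{equation}

\textbf{Remark 2:} Theorem 1 uses deterministic encoders and has zero leakage, while Theorem 2 allows stochastic encoders and weak secrecy. So \eqref{exact} also holds under strong or perfect secrecy.

The proof needs a measure of how far $B$ is from a permuted copy of $A$. A \emph{certificate} is a random variable $G$ that determines a wiring $\pi$ and the offset $B-\pi A$, where $(G,A,B)$ is independent of the switches. Its \emph{cost} is $I(G;A)$. The following lemma is proved after the theorem.

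\textbf{Lemma 1.} Let $A$ be uniform, and let $B$ have any joint law with it. There is a certificate with an aligned wiring whose cost $t$ and random action $\rho$ satisfy
\begin{align}
H_*(E)-H(E)&\le n\,(r+\kappa\,\E f(\rho))+\tfrac12\,(hN-H(B))-ct,\label{l1a}\\
H(T|E)&\ge n\,(k-\E\cy(\rho))-t.\label{l1b}
\end{align}

\textbf{Proof of Theorem 2.} In both models, Fano's inequality gives
\[
nL\le I(M;Y_1^n)+I(M;Y_2^n)+o(n),\qquad nR_2\le I(M;Y_2^n)+o(n).
\]
For Model 2, note that receiver 1 can decode $M_1$ and then imitate receiver 2. Put $\Theta=(M,A,B)$ and
\[
D=hN-H(B|M),\qquad s=H(B|M,A),\qquad u=H(U|\Theta),\qquad \delta=H(T|M,E).
\]

\textbf{The Strong Receiver:} Since $Z^n=B$, secrecy gives
\[
I(M;A,B)=H(B|A)-s\le hN-D-s+o(n).
\]
The sequence $S'$ is independent of $(M,A)$, so $H(S'|\Theta)\ge kn-s$. Given $\Theta$, the output $O_1$ samples $U$ with density $1/4$ and $X'$ with density $1/2$. By \eqref{shearer},
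\[
H(O_1|\Theta)\ge\tfrac14u+\tfrac12H(X'|U,\Theta)\ge\tfrac14u+\tfrac12(kn-s-u).
\]
We also have $I(M;O_1|A,B)\le\frac34kn-H(O_1|\Theta)$, and $O_0$ adds at most $r_0n$. Thus
\begin{equation}\label{strong}
I(M;Y_1^n)\le hN+r_0n-D+\tfrac14(kn+u)+o(n).
\end{equation}

\textbf{The Weak Receiver:} We bound $H(O_2|M,E)$ in two ways. It is at least $H(O_2|\Theta)\ge u/4$. Next, replace each exchange probe by one that shows both $U_i$ and $U_i+T_i$ with probability $1/8$. By subadditivity, this does not increase the entropy. Then \eqref{shearer} gives the lower bound $H(U,T|M,E)/8\ge(\delta+u)/8$. Hence
\[
H(O_2|M,E)\ge\tfrac14u+\tfrac18(\delta-u)^+.
\]
Apply Lemma 1 conditionally on each message, and let $t$ be the average cost. Since $H(E)\le H_*(E)$ and $H(O_2)\le kn/4$,
\begin{equation}\label{weak}
I(M;Y_2^n)\le n(q+\kappa\,\E f)+\tfrac12D-ct+\tfrac14(kn-u)-\tfrac18(\delta-u)^+.
\end{equation}

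\textbf{Combining the Bounds:} Let $\zeta=\frac12D+ct+\frac18(\delta-u)^+$. Adding \eqref{strong} and \eqref{weak} gives
\[
nL\le n(C_0+\kappa\,\E f)-\zeta+o(n).
\]
By \eqref{l1b}, $kn-u\le n\,\E\cy+t+(\delta-u)^+$. So \eqref{weak} also gives
\[
nR_2\le n\,(q+\kappa\,\E f+\E\cy/4)+\mu\zeta+o(n).
\]
Adding $\mu$ times the first inequality to the second proves \eqref{outer}. \qed

Lemma 1 rests on three further lemmas. The first says that the port probes alone force a wiring, with a linear penalty. Note that $H_\pi(E_0)=N\,\E\rk(F\cup F')$ is the same for all wirings.

\textbf{Lemma 2.} Let $A$ be uniform, let $D=hN-H(B)$, and put $\Delta=H(E_0)-H_\pi(E_0)+D/2$. Then $\Delta\ge0$, and there is a certificate of cost at most $K\Delta$. Here $K$ is an absolute constant times $h/(p_1p_d)^2$.

\textbf{Proof.} All implied constants in this proof are absolute.

\textbf{Step 1: Entropy estimates.} Let $A_l,B_l\in\F^N$ be the values of $\lambda_l$ at all ports, and put $\sigma_l=H(A_l|B_l)+H(B_l|A_l)$. Let $\chi(a,b)$ be the joint entropy of independent samples of the coordinates of $A_1$ and $B_1$, with densities $a$ and $b$. By \eqref{shearer},
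\[
\tau:=\chi(p_1,p_1)-p_1(1-p_1)\big(H(A_1)+H(B_1)\big)-p_1^2H(A_1,B_1)\ge0.
\]
Suppose that the ports of a group were probed independently, with the same marginal probabilities. By subadditivity, $H(E_0)$ would not increase. After this change in all groups, each $A_l$ and each $B_l$ is sampled independently with density $p_l$.

Apply \eqref{shearer} to these $2d$ vectors in turn, treating $A_1$ and $B_1$ last. Keep the surplus $\tau$ in the term where no other vector is selected. We obtain
\[
H(E_0)\ge\E H(J)+\tau/2,
\]
where the random set $J$ contains each whole vector $A_l$ or $B_l$ independently with probability $p_l$.

Let $\rk J$ be the rank of the forms occurring in $J$. For non-empty $J$, let $l$ be its largest index, and choose an array whose $l$th vector lies in $J$. Adding to $J$ this array's copies of the other forms in $J$ raises the entropy by at most $\sum_{j<l}\sigma_j$. Hence
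\[
H(J)\ge N\rk J-D-\sum_{j<l}\sigma_j.
\]
For $J=\{A_l,B_l\}$ we use instead $H(J)\ge N-D+\sigma_l/2$. This set has probability at least $p_l^2/2$. An index above $l$ occurs with probability at most $4p_{l+1}=p_l^2/8$, and $J$ is non-empty with probability at most $1/4$. Therefore
\[
\Delta\ge\frac D4+\frac\tau2+\sum_l\frac{p_l^2}8\sigma_l,
\qquad\text{so}\qquad
\varepsilon:=\frac{D+\tau+\sum_l\sigma_l}{p_1^2}\le\frac{8\Delta}{(p_1p_d)^2}.
\]
Put $\psi(a,b)=\chi(a,b)-(a+b-ab)N+D$. By \eqref{shearer}, $\psi\ge0$. Subsampling with density $2p_1$ and using \eqref{shearer} again gives $\psi(p_1,p_1)\ge4p_1^2\psi(\frac12,\frac12)$. Since $\psi(p_1,p_1)\le\tau+\sigma_1+D$,
\begin{equation}\label{half}
\chi(\tfrac12,\tfrac12)\le\tfrac34N+\varepsilon.
\end{equation}

\textbf{Step 2: Linear structure.} Put $W_l=(A_l,B_l)$. Then $N\le H(W_l)\le N+\varepsilon$. For $j\ne l$ we have $H(W_j,W_l)\ge2N$, so $I(W_j;W_l)\le2\varepsilon$. Moreover, $W_j+W_l$ is another of these variables.

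The Ruzsa distance is $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. We use two results for random vectors over $\F$.
\begin{itemize}
\item \cite[Lemma A.2]{ggmt}: If $\Xi=X+Y$, then the average of $d[(X|\Xi=\xi);(Y|\Xi=\xi)]$ is at most $3I(X;Y)+2H(\Xi)-H(X)-H(Y)$.
\item \cite[Theorem 1.8]{ggmt}: For any $X,Y$, some subspace $\mathcal H$ has $d[X;U_{\mathcal H}]\le11\,d[X;Y]$, where $U_{\mathcal H}$ is uniform on $\mathcal H$.
\end{itemize}
Take $\Xi=W_1+W_2$. For each $\xi$ we get a subspace $\mathcal H_\xi$ at some distance $e_\xi$ from $W=(W_1|\Xi=\xi)$, with $\E e_\Xi\le88\varepsilon$.

Let $\bar W$ be the coset of $\mathcal H_\xi$ containing $W$. Then
\[
2e_\xi=H(\bar W)+\big[\dim\mathcal H_\xi-H(W|\bar W)\big],
\]
and both terms are non-negative. Consequently, for every linear map $\Lambda$,
\begin{equation}\label{lin}
|H(\Lambda W)-\dim\Lambda\mathcal H_\xi|\le2e_\xi.
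\end{equation}

Under the law given $\Xi=\xi$, consider the quantities
\[
\alpha=N-H(A_1),\quad\beta=N-H(B_1),\quad H(B_1|A_1),\quad\chi(\tfrac12,\tfrac12)-\tfrac34N+\alpha+\beta,\quad e_\xi.
\]
All are non-negative, the fourth by \eqref{shearer}. Let $\delta_\xi$ be their sum. From Step 1 and $I(W_1;\Xi)\le2\varepsilon$, we get $\E\delta_\Xi=O(\varepsilon)$.

By \eqref{lin}, $\mathcal H_\xi$ and its two projections to $\F^N$ all have dimension $N+O(\delta_\xi)$. So a subspace of codimension $O(\delta_\xi)$ projects injectively both ways. Extend it to the graph of an invertible matrix $\Gamma_\xi$. By \eqref{lin}, this matrix satisfies the hypothesis of Lemma 3 below with $\delta=O(\delta_\xi)$. That lemma and \eqref{lin} give permutations $\pi_\xi$ with
\[
H(B_1-\pi_\Xi A_1\mid\Xi)=O(\varepsilon).
\]

\textbf{Step 3: The certificate.} Draw $\tilde\Xi$ from the conditional law of $\Xi$ given $W_1$, using fresh randomness. Put $\pi=\pi_{\tilde\Xi}$, $\Phi_l=B_l-\pi A_l$ and $G_1=(\tilde\Xi,\Phi_1)$. Then $I(G_1;A,B)=O(\varepsilon)$.

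For $2\le l\le h$, the pair $(G_1,W_1+W_l)$ determines $\Phi_l$, and so does $(G_1,W_l)$. Hence
\[
N+\varepsilon\ge H(W_1+W_l|G_1)\ge H(\Phi_l|G_1)+H(W_1|W_l,G_1)\ge H(\Phi_l|G_1)+N-O(\varepsilon).
\]
So $(G_1,\Phi_2,\dots,\Phi_h)$ is a certificate of cost $O(h\varepsilon)$. \qed

\textbf{Lemma 3.} Let $\Gamma$ be an invertible $N\times N$ matrix over $\F$, and let $C,R$ be independent uniform subsets of $\{1,\dots,N\}$. Suppose that the map $a\mapsto(a_C,(\Gamma a)_R)$ has expected rank at most $\frac34N+\delta$. Then $\rk(\Gamma-\pi)=O(\delta)$ for some permutation matrix $\pi$, with an absolute implied constant.

\textbf{Proof.} Identify subsets with binary vectors, and let $P_C$ be the diagonal projection on $C$. We first prove the following claim.
\begin{quote}
$(*)$ If $\E_C\rk(P_CQ-QP_C)\le e$, then $Q$ is within rank $10e$ of a diagonal matrix.
\end{quote}
Every $P_I$ equals $P_C+P_{C+I}$, so all these commutators have rank at most $2e$. If $I$ and $J$ are disjoint, then $Q[I,J]$ is a submatrix of the commutator with $P_I$. Take a largest non-singular submatrix of this kind; its size is at most $2e$. Subtract $Q[\cdot,J]\,Q[I,J]^{-1}Q[I,\cdot]$ from $Q$. By maximality, the result is diagonal outside the rows and columns in $I\cup J$. Clearing those rows and columns proves $(*)$.

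Put $Q_R=\Gamma^{-1}P_R\Gamma$, acting on row vectors. By hypothesis, the images of $P_C$ and $Q_R$ meet in expected dimension at least $N/4-\delta$. By complementing $C$ or $R$, the same holds with either or both images replaced by kernels. These four intersections are linearly independent, and the commutator of $P_C$ and $Q_R$ vanishes on each. So its expected rank is at most $4\delta$. By $(*)$, there is a map $\varphi:\F^N\to\F^N$ with
\[
\E\rk(Q_R-P_{\varphi(R)})=O(\delta).
\]

Since $Q_R$ is linear in $R$, the vector $\varphi(R+R')+\varphi(R)+\varphi(R')$ has expected weight $O(\delta)$. A Boolean function that fails this test with probability $p$ is within relative distance $p$ of a linear function \cite{blr,bchks}. Applying this to each coordinate, we may take $\varphi$ linear. Every set is a sum of two uniform sets, so now $\rk(Q_R-P_{\varphi(R)})=O(\delta)$ for all $R$.

We also have $Q_{R\cap R'}=Q_RQ_{R'}$. So $\varphi(R\cap R')$ and $\varphi(R)\cap\varphi(R')$ differ in $O(\delta)$ coordinates. A linear function of two or more variables violates this identity with probability at least $1/4$, because the discrepancy is a non-zero bilinear form. Taking $R$ to be the full set shows that only $O(\delta)$ coordinates of $\varphi$ vanish identically. Thus $\varphi(R)_x=R_{s(x)}$ for all but $O(\delta)$ coordinates $x$, for some partial map $s$.

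If $R$ is the complement of the image of $s$, then $|R|=\rk Q_R=O(\delta)$. So $s$ agrees with a permutation at all but $O(\delta)$ places. This gives a permutation matrix $\pi$ such that $\Gamma\pi^{-1}$ commutes with every $P_R$ up to rank $O(\delta)$. By $(*)$, $\Gamma\pi^{-1}$ is within rank $O(\delta)$ of a diagonal matrix. Being invertible, it is within rank $O(\delta)$ of the identity. \qed

The last lemma shows that rare probes can exploit only a small fraction of the cost of a certificate.

\textbf{Lemma 4.} Let $A$ be uniform, and let $G$ be a certificate of cost $t$. Let $E'$ and $E''$ be families of probes of $(A,B)$, with the switches of one family independent of those of the other. Suppose that, given $G$, the wires are partitioned into cells with two properties. Each probe of $E'$ involves only one cell. Each cell is involved in some active probe of $E''$ with probability at most $p$. Then
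\[
H(E''|E')\ge\E H_\pi(E''|E')-pt.
\]

\textbf{Proof.} Condition on $G$ and $E'$. Let $P$ be the law of $A$, and let $Q$ be uniform on the values of $A$ consistent with $E'$ under the given wiring and offset. Then $Q$ is a product over the cells, and the chain rule gives $\E D(P\|Q)\le t$.

For fixed switches, $E''$ is an affine function of $A$, so under $Q$ it is uniform on its support. Its entropy under $Q$ minus its entropy under $P$ therefore equals the divergence between its two laws. By data processing and \eqref{shearer2}, this has mean at most $pt$. \qed

\textbf{Proof of Lemma 1.} Let $D$ and $\Delta$ be as in Lemma 2. That lemma gives a certificate with a wiring $\pi$ and cost $t_0\le K\Delta$.

\textbf{Aligning the Groups:} Fix $\pi$. Form a graph on the groups whose edges are the wires with first coordinate not determined by $E_0$. Under $H_\pi$, the dependencies among the group probes correspond to the components in which every probe is on. Hence
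\[
H_*(E_1|E_0)-H_\pi(E_1|E_0)=\E\sum_{\text{components}}\ \prod_v\gamma_v,
\]
where the product runs over the component and $\gamma_v$ is the probe probability of the group $v$.

Divide each product among the groups of its component. An isolated group gets at most $2\gamma$. A group in a pair $\{v,v'\}$ gets $\frac12\gamma_v^2-\frac14(\gamma_v-\gamma_{v'})^2$. A group in a larger component gets at most $8\gamma^3$. There are three cases.
\begin{itemize}
\item An aligned group always lies in a pair, and gets $\gamma_v^2/2$.
\item A group wired entirely to one group with another generator also lies in a pair. It gets less than $\gamma_v^2/2$ by a fixed positive amount.
\item Any other group has two wires leading to different groups. Both are unprobed with probability at least $1-4/m\ge1/2$. The group is isolated only if at least $m-1$ of its wires are probed at their far ends, which has probability at most $m\cdot m^{1-m}$. By \eqref{const}, its expected share is at most
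\[
\gamma_v^2/4+8\gamma^3+2\gamma m^{2-m}\le\gamma_v^2/2-\gamma^2/8.
\]
\end{itemize}
So if $\pi$ has $b$ unaligned groups, $H_\pi(E_1|E_0)$ exceeds its value for aligned wirings by at least $c_1b$. Here $c_1>0$ depends only on $\gamma$ and the $\gamma_g$.

For each generator, the two arrays have equally many unaligned groups. Rewire these to obtain an aligned wiring $\pi'$, and append the values of their $A$-ports to the certificate. The result is a certificate for $\pi'$ with cost $t\le t_0+hm\,\E b$.

Put $2c=\min\{1/(2K),\,c_1/(hm)\}$. Apply Lemma 4 to the first certificate, with single wires as cells and $p=4\gamma\le1/(2K)$. This gives
\[
H(E_0,E_1)\ge H_{\pi'}(E_0,E_1)-\tfrac12D+\Delta-4\gamma t_0+c_1\E b\ge H_{\pi'}(E_0,E_1)-\tfrac12D+2ct.
\]

\textbf{The Remaining Probes:} Apply Lemma 4 to the new certificate and $E_2$, with the aligned pairs of groups as cells and $p=2h\eta\le c$. We obtain
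\[
H(E)\ge\E H_{\pi'}(E)-\tfrac12D+ct.
\]
With \eqref{ideal}, this is \eqref{l1a}.

Finally, under $H_{\pi'}$ the coordinates that occur in $T$ are independent uniform bits given $E$. The $n$ values of $T_i$ have one dependency for each cycle of $z_i$. So $H_{\pi'}(T|E)=n(k-\cy(\rho))$, and Lemma 4 with one cell and $p=1$ gives \eqref{l1b}. \qed

\section{Channels with Non-Computable Rates}

It remains to choose the functional $f$. We describe it through local rules, in the manner of a tiling problem.

\textbf{Definition 6:} A \emph{local system} has finite sets of generators and labels, a finite set $\mathcal B$ of words containing the empty word, and a set of permitted views. A \emph{model} is an action together with a labelling of its points. The \emph{view} at $x$ records, for each $w\in\mathcal B$, the label of $xw$ and whether $xw=x$. A point is \emph{correct} if its view is permitted.

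We use the following theorem \cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 2.31]{bcv}; see also \cite[Proposition 2]{quantum}.
\begin{quote}
\emph{Permutation test theorem.} From a Turing machine one can compute a local system with one label and a rational $\epsilon>0$ with the following properties. If the machine halts, some model has only correct points. Otherwise, in every model at least a fraction $\epsilon$ of the points is incorrect.
\end{quote}

An \emph{assertion} is a statement of one of two forms: ``$w$ moves every point'', or ``$g$ and $w$ move no common point''. Here $g$ is a generator and $w$ is a word. Put $\mv=1-\fix$ and
\[
\ov(g,w)=\mv(g)+\mv(w)-\mv(gw).
\]
The \emph{penalties} of the two forms are $\fix(w)$ and $\ov(g,w)$. The product $gw$ moves no point outside the two supports, and it moves at least as many points as lie in exactly one support. So each penalty lies between the fraction of points at which its assertion fails and twice that fraction.

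\textbf{Lemma 5.} From a local system one can compute a larger generator set, a finite list of assertions with total penalty $\phi\ge0$, a functional $\mathrm{fr}_a$ for each label $a$, and a constant $K_1$, such that the following hold.
\begin{enumerate}
\item[(a)] Every action has a labelling whose fraction of incorrect points is at most $K_1\phi$, and in which the frequency of each label $a$ is within $K_1\phi$ of $\mathrm{fr}_a$.
\item[(b)] If a fraction $\epsilon$ of the points of a model is incorrect, then two disjoint copies of it extend to an action in which $\phi=2\epsilon$ and $\mathrm{fr}_a$ is the frequency of $a$.
\end{enumerate}

\textbf{Proof.} A \emph{type} is a view together with one of $2|\mathcal B|+1$ colours. Add a generator $t_\alpha$ for each type $\alpha$. Say that $(\alpha,w,\beta)$ \emph{conflicts} if $\alpha$ predicts at $w$ a label other than that of $\beta$, or if $\alpha$ says that $w$ moves the point while $\alpha$ and $\beta$ have the same colour.

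Assert that $\prod_\alpha t_\alpha$ moves every point. For each $\alpha$, assert that $t_\alpha$ moves no point in common with each of the following:
\begin{itemize}
\item $t_\beta$, for $\beta\ne\alpha$;
\item $wt_\beta w^{-1}$, if $(\alpha,w,\beta)$ conflicts;
\item $w$, if $\alpha$ says that $w$ fixes the point;
\item $t_\alpha$ itself, if the view of $\alpha$ is not permitted.
\end{itemize}
Let $\mathrm{fr}_a$ be the sum of $\mv(t_\alpha)$ over the types with label $a$.

For (a), give a point the type $\alpha$ if $t_\alpha$ is the only new generator that moves it, and label the other points arbitrarily. If no assertion fails at any $xw$ with $w\in\mathcal B$, then the type of $x$ gives its true view, and this view is permitted. The exceptional points form a fraction at most $|\mathcal B|\phi$.

For (b), colour the points so that $x$ and $xw$ have different colours whenever they are distinct. This is possible because the graph involved has degree at most $2|\mathcal B|$. Let $t_\alpha$ exchange the two copies of each point of type $\alpha$. Only assertions of the last kind can fail. \qed

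By Lemma 5, the permutation test theorem assigns to each Turing machine a computable \emph{list} of assertions and a rational \emph{gap} $\epsilon>0$. If the machine halts, some action satisfies the list. Otherwise, every action on $n$ points has at least $\epsilon n$ failures, counted over assertions and points.

\subsection{One Local System for Infinitely Many Lists}

Let $\mathcal M$ be a deterministic one-head machine with a one-sided tape. The tape has a work track and a read-only track of digits from $\{0,1,2,3\}$. Think of each tape position as holding an unknown permutation, and of the head as carrying another one, the \emph{accumulator}. At each step, $\mathcal M$ keeps the accumulator, resets it to the identity, or multiplies it by the scanned permutation or its inverse. It may also assert that the accumulator moves every point, or that the accumulator and the scanned permutation move no common point. Such a machine can \emph{execute} any list that it computes, using fresh positions for the generators.

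The local system of $\mathcal M$ has generators $\mathsf e$ (east), $\mathsf n$ (north), $\mathsf r$, $\mathsf c$, $\mathsf d_1,\dots,\mathsf d_4$ and $\mathsf o$. Each point has a counter in $\mathbb Z_4$ and is either blank or a \emph{tile}. A tile carries:
\begin{itemize}
\item the flags left, right, bottom, top and diagonal;
\item a digit, a work symbol, and possibly the head with its state;
\item an index in $\{1,2,3,4\}$ and a payment in $\{0,1,2,3\}$.
\end{itemize}
An \emph{origin} is a tile that is both left and bottom. The rules are as follows.

\begin{enumerate}
\item \emph{Squares.} The generator $\mathsf e$ maps non-right tiles to non-left tiles, and its inverse does the reverse. These moves preserve the bottom and top flags and the payment. Likewise, $\mathsf n$ matches non-top with non-bottom tiles, preserving the left and right flags, the digit and the payment. At a tile $y$ that is neither right nor top, $y\mathsf{en}=y\mathsf{ne}$, and this tile has the diagonal flag of $y$. A left or bottom tile is diagonal exactly when it is an origin. A diagonal tile is right exactly when it is top.

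\item \emph{Computation.} The bottom row has a blank work track and the head, in its initial state, at the origin. Each further row follows from the one below by a step of $\mathcal M$.

\item \emph{Children.} If $y$ is a non-right bottom tile, then $y\mathsf d_i$ is a bottom tile of index $i$ with the same digit and left flag. It is right exactly when $y\mathsf e$ is right; otherwise $y\mathsf d_i\mathsf e=y\mathsf e\mathsf d_i$. Every origin of index $i$ is the $\mathsf d_i$-image of a non-right origin.

\item \emph{Counting.} The generator $\mathsf o$ adds one to the counter. The counter is zero exactly at the origins that are flagged right.

\item \emph{Permutations.} The generator $\mathsf r$ maps each tile to a tile with the same flags and digit, and commutes with $\mathsf e$ at non-right tiles. The generator $\mathsf c$ commutes with $\mathsf n$ at non-top tiles. If a non-top tile $y$ carries the head, then $y\mathsf{nr}$ equals $y\mathsf{rn}$, $y\mathsf n$ or $y\mathsf r\mathsf c^{\pm1}\mathsf n$, according as the machine keeps, resets or multiplies. At such a tile, the first form of assertion requires $y\mathsf r\ne y$. The second requires $y\mathsf r=y$ or $y\mathsf c=y$.

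\item \emph{Payment.} One further condition on single tiles, specified in each application, determines the payment.
\end{enumerate}

From an origin, scan the bottom row eastward, then its northern image, and so on until the top flag appears. Call the origin \emph{sound} if every scanned point is correct. By injectivity and Rule 1, the scan then ends and covers a $j\times j$ square for some $j$. Its digits form a string $u$ of length $j$, and it displays the first $j$ configurations of $\mathcal M$ on $u$.

Let $n_u$ be the number of sound origins with string $u$. Put $e_j=\sum_{|u|=j}\big|n_u-4\sum_an_{ua}\big|$, where $a$ runs over the digits.

\textbf{Lemma 6.} Consider a model with $n$ points, of which $v$ are incorrect.
\begin{enumerate}
\item[(a)] At most $3v$ origins are unsound.
\item[(b)] We have $\sum_{|u|=1}n_u=n/4+O(v)$ and $\sum_je_j\le15v$.
\item[(c)] Suppose that, in its first $j-1$ steps on a string $u$ of length $j$, $\mathcal M$ executes the list of a non-halting machine, with gap $\epsilon$. Then $n_u\le j\,9^{4j}v/\epsilon$.
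\end{enumerate}
Conversely, take an infinite digit sequence on which all assertions of $\mathcal M$ come from lists of halting machines, executed on disjoint positions. For each $J$ there is a model with $v\le4^{-J}n$ that has exactly $4^{-j}n$ squares of each size $j\le J$, all carrying prefixes of this sequence, and no other tiles.

\textbf{Proof.} (a) Charge an unsound origin to the first incorrect point in its scan. This point is the origin itself, or the eastern or northern image of an earlier tile of the scan. Such a tile determines the origin, which is found by walking south and then west. So each incorrect point is charged at most three times.

(b) The first claim follows from Rule 4. By Rule 3, a sound origin with string $ua$ has four distinct children, and those that are sound have string $u$. Different parents have different children, and every sound origin has a parent. The counts $n_u$ and $4\sum_an_{ua}$ therefore differ only through unsound children and through children of unsound parents. By (a), these number at most $3v$ and $12v$ in total.

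(c) Let $\Omega$ be the set of sound squares with string $u$. Define $\sigma_t(x)=x'$ if $\mathsf r$ maps row $t$ of $x$ onto row $t$ of $x'\in\Omega$. Define $\tau_i(x)$ in the same way from $\mathsf c$ and column $i$. These are partial injections of $\Omega$; extend them to permutations.

Call $x$ \emph{safe} if no incorrect point lies within distance $4j$ of its origin, using $\mathsf e,\mathsf n,\mathsf r,\mathsf c$ and their inverses. At most $9^{4j}v$ squares are unsafe.

Let $x$ be safe. Then $\mathsf r$ maps its row $t$ to a row with string $u$ whose diagonal flag is in position $t$. By Rule 1, walking south from this row reaches an origin after $t-1$ steps, and this origin is sound. So every $\sigma_t(x)$ is defined before the extension.

At a multiplication in column $i$ and row $t$, the map $\mathsf c^{\pm1}$ takes that cell of $\sigma_t(x)$ to the same cell of $\sigma_{t+1}(x)$. Since $\mathsf c$ commutes with $\mathsf n$, it does the same for the whole column. Hence $\sigma_{t+1}(x)=\tau_i^{\pm1}(\sigma_t(x))$. The keep and reset steps are immediate, and if $\mathsf c$ fixes a cell of column $i$, then $\tau_i(x)=x$. So the permutations $\tau_i$ satisfy the executed list at every safe square. The list has at most $j$ assertions, which gives $\epsilon n_u\le j\,9^{4j}v$.

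For the converse, choose $n$ so that $4^{-J}n$ is a multiple of the sizes of solutions of the finitely many lists begun in the first $J$ steps. Let copies of these solutions act on the $4^{-j}n$ squares of size $j$. Define $\mathsf c$ by these permutations and $\mathsf r$ by the accumulator, and assign four children to each square of size at least two. The squares use at most $n\sum_jj^24^{-j}<n$ points, and the other points are blank. Arrange the counters in cycles of length four, and extend all partial maps to permutations. Only the origins of size $J$, which have no parents, are incorrect. \qed

For a set $P$ of strings of length $i$, let $N_j(P)$ count the sound origins of size $j\ge i$ whose strings have a prefix in $P$. The definition of $e_l$ gives
\begin{equation}\label{flow}
N_j(P)\le4^{i-j}N_i(P)+\sum_{l=i}^{j-1}4^{l-j}e_l.
\end{equation}
The \emph{mean payment} of a model is the sum of the payments of its origins, divided by $n$.

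\subsection{A Non-Computable Sum Capacity}

\textbf{Theorem 3.} For every computably enumerable set $\mathcal K$ of positive integers, there is a channel for which $C^\star$, in both models, has the Turing degree of $\mathcal K$. In this channel, $Y_2$ and $Z$ are functions of $Y_1$. In particular, $C^\star$ is a non-computable real number for some channel.

\textbf{Proof.} Let $\mathcal M$ work in stages $i=1,2,\dots$. In stage $i$ it reads the $i$th digit. It computes the list and the gap $\epsilon_i$ of a machine that halts exactly when $i\in\mathcal K$. It then executes this list, with the assertions suppressed if the digit is zero. The timing is made independent of the digits.

By counting its steps, $\mathcal M$ finds a number $t_i\ge i$ such that this execution ends before row $t_i$. It then waits until a row $j_i>t_i$ with
\[
4^{2t_i-j_i}\,t_i\,9^{4t_i}\le2^{-i}\epsilon_i.
\]
In that row alone it is in a special state, provided that the $i$th digit is non-zero. The sequence $(j_i)$ is computable and increasing. Rule 6 says that a top tile carrying the head has payment one in the special state, and zero otherwise. We claim that every model satisfies
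\begin{equation}\label{pay}
\text{mean payment}\le y+O(v/n),\qquad y=\sum_{i\in\mathcal K}4^{-j_i}.
\end{equation}

Unsound origins contribute $O(v)$ to the total payment. A sound paying origin has size $j_i$ and a non-zero $i$th digit, for some $i$. We count these origins by \eqref{flow}.
\begin{itemize}
\item For $i\in\mathcal K$, start from all strings of length one. The first term of \eqref{flow} is $4^{-j_i}(n+O(v))$.
\item For $i\notin\mathcal K$, start from the strings of length $t_i$ with non-zero $i$th digit. By Lemma 6(c) and the choice of $j_i$, the first term is at most $2^{-i}v$.
\end{itemize}
Since the $j_i$ are distinct, the remaining terms of \eqref{flow} sum over all $i$ to at most $\frac13\sum_le_l\le5v$. This proves \eqref{pay}.

Apply the last part of Lemma 6 to the indicator sequence of $\mathcal K$. It gives models with $v/n\to0$ and mean payment tending to $y$.

Now apply Lemma 5 to this local system. Let $f$ be the combination of the $\mathrm{fr}_a$ that represents the mean payment, minus a large integer multiple of $\phi$. By \eqref{pay} and Lemma 5(a), $f\le y$ for every action. By Lemma 5(b), $\sup f=y$. Take $k=0$ in Section II-C. Then \eqref{exact} gives $C^\star=C_0+\kappa y$, with $C_0$ and $\kappa>0$ rational. Finally, $y$ and $\mathcal K$ are computable from each other. \qed

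\subsection{Classification of the Corner Rates}

\textbf{Theorem 4.} In either model, a real number is the corner rate $R^\star$ of some channel if and only if it is a non-negative $\Pi_2$ number. Each such number occurs for a channel in which $C^\star$ is rational and $Y_2$ and $Z$ are functions of $Y_1$.

\textbf{Proof.} We treat the two directions separately.

\textbf{Necessity:} Take any channel. For a block length $n$, a finite variable $V$ independent of $S^n$, and a law $p(x^n|v,s^n)$, put
\[
J_j=\tfrac1n\big[I(V;Y_j^n)-I(V;Z^n)\big]^+.
\]
Use the usual wiretap random code on these blocks, indexed by both messages and a dummy index \cite{ck,wsb}. It achieves $R_j\le J_j$ in Model 1. In Model 2 it achieves $R_2\le J_2$ and $R_1+R_2\le J_1$. Conversely, taking $V=M$ shows that the closure of the union of these sets is the whole region. Rational laws suffice, by continuity.

Hence $C^\star$ and the numbers $s_\mu=\max(\mu L+R_2)$, for $\mu=1,2,\dots$, can be approximated computably from below, uniformly in $\mu$. They are therefore computable with a halting oracle. By compactness of the region,
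\[
R^\star=\inf_\mu\,(s_\mu-\mu C^\star).
\]
So $R^\star$ is a $\Pi_2$ number.

\textbf{Sufficiency:} A channel with constant outputs has $R^\star=0$. Let $R>0$ be a $\Pi_2$ number. Choose a rational $q$ with $0<q<\min\{R,1\}$, and a positive integer $k'$ with $y=4(R-q)/k'\le1$. Write $y=\limsup_iq_i$ with $(q_i)$ computable.

For a digit string $u$, let $0.u$ be its value in base four. Call $u$ \emph{admissible} if some $i\ge|u|$ has $q_i>0.u-1/|u|$. An infinite digit sequence has only admissible prefixes if and only if its value is at most $y$.

In stage $l$, let $\mathcal M$ read its first $l$ digits and execute the list of a machine that halts exactly when this string is admissible. Rule 6 says that the payment of a bottom right tile equals its digit. So each square pays its last digit. We claim that every sequence of models with $v/n\to0$ satisfies
\begin{equation}\label{limpay}
\limsup(\text{mean payment})\le y.
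\end{equation}

By Lemma 6(b), we may pass to a subsequence along which the numbers $4^{|u|}n_u/n$ converge to the cylinder probabilities of a law on infinite digit sequences. By Lemma 6(c), this law gives probability zero to each inadmissible prefix. So the value of the random sequence is at most $y$ almost surely.

The contribution of sound squares of size at most $J$ to the mean payment converges to the expected value of the first $J$ digits in base four, which is at most $y$. By \eqref{flow} and Lemma 6, the larger squares and the unsound origins contribute at most $4^{-J}+O(v/n)$. Letting $J\to\infty$ proves \eqref{limpay}. The last part of Lemma 6, applied to an expansion of $y$, gives models with $v/n\to0$ and mean payment tending to $y$.

\textbf{Turning Payments into Cycles:} For $i=1,2,3$, let $P_i$ be the set of origins with payment at least $i$. The mean payment is $\sum_i|P_i|/n$. Fix a finite set of Wang tiles that tiles the plane but has no periodic tiling \cite{berger}. For each $i$, add generators $g_i,g_i'$ and the following rules. Both generators fix the points of $P_i$. On the other points they commute, and they serve as the two directions of a correct Wang tiling, recorded in an extra label.

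Suppose that a point outside $P_i$ lies on a $g_i$-cycle of length $l$. If a large enough neighbourhood of it, depending only on $l$, were correct, we would obtain a tiled cylinder of circumference $l$ with two equal rows. This would give a periodic tiling. So for each $l$, only $O_l(v)$ points outside $P_i$ lie on cycles of length at most $l$. As $v/n\to0$, the permutation $g_i$ therefore has at most $|P_i|+o(n)$ cycles.

Conversely, take $l^2$ copies of any model and arrange the points outside $P_i$ in $l\times l$ tori, each carrying a square patch of a tiling. This adds only a fraction $O(1/l)$ of incorrect points.

Apply Lemma 5 to the enlarged system, and put $f=-\phi$. Let $z_1,\dots,z_k$ list each of $g_1,g_2,g_3$ exactly $k'$ times. We have established two facts.
\begin{enumerate}
\item[(i)] Every sequence of actions with $\phi\to0$ has $\limsup\cy\le k'y$.
\item[(ii)] Some sequence of actions has $\phi\to0$ and $\liminf\fx\ge k'y$.
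\end{enumerate}

\textbf{The Corner Rate:} Form the channel of Section II-C from these data. Since $\sup f=0$, equation \eqref{exact} gives $C^\star=C_0$, which is rational. By (ii), Theorem 1 and closedness of the region,
\[
R^\star\ge q+k'y/4=R.
\]
For the reverse inequality, put $L=C_0$ in \eqref{outer}. For all large $\mu$,
\[
R^\star\le q+\sup_\rho\big[\cy(\rho)/4-(\mu+1)\kappa\phi(\rho)\big].
\]
The supremum is non-negative and $\cy\le k$. So as $\mu\to\infty$, nearly optimal actions have $\phi\to0$. By (i), $R^\star\le R$. \qed

\textbf{Remark 3:} Choose a positive $\Pi_2$ number that is not the limit of a computable sequence. For the resulting channel, no computable sequence converges to $R^\star$, however slowly. Moreover, for rational $x\ge q$, the pair with $L=C_0$ and $R_2=x$ is achievable exactly when $x\le R^\star$. So on this one channel, achievability of rational pairs cannot be decided even with a halting oracle.

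\textbf{Remark 4:} The necessity proof shows that $C^\star$ can always be approximated from below. For a channel with non-computable $C^\star$, every upper bound that can be computably approximated from above is therefore strictly loose. This covers single-letter and finite-letter bounds with computable coefficients and bounded auxiliary alphabets, even bounds designed for that channel alone. In particular, Theorems 1 and 2 of \cite{pah}, which together would give such a formula, cannot both hold for all discrete channels as stated.

\section{Conclusion}

We studied finite degraded broadcast channels with RMSI, non-causal CSI at the transmitter, and an eavesdropper that need not be degraded with respect to the weak receiver. For a family of linear channels, our inner and outer bounds identify the maximum of $L$ with an optimization over permutations. This yields a single channel whose secrecy sum capacity under complementary RMSI is a non-computable number. It also identifies the possible corner rates, under both kinds of RMSI, as exactly the non-negative $\Pi_2$ numbers.

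Our proofs leave two questions unanswered. The first is whether these fixed-channel results persist when the eavesdropper is degraded with respect to both receivers. The second is whether every non-negative number that can be computably approximated from below is a secrecy sum capacity.

\end{document}
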